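\documentclass[a4paper]{article}

\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[breaklinks,colorlinks=true,allcolors=black]{hyperref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\DYN}{DYN}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ch}{ch}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Repair}{\textnormal{\textsc{Repair}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Mixing predictions with a soft minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Antoniadis, Coester, Eli\'a\v{s}, Polak and Simon proved that, for metrical
task systems, the optimal competitive ratio against the best dynamic
combination of $\ell$ predictors is $\Theta(\ell^2)$. Their upper bound rests
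on an analysis of continuous-time mirror descent on an evolving tree. We give
a short elementary proof. In the dynamic program for the best combination, we
replace the minimum by a soft minimum, and we follow a random path drawn
according to its gradient. Induction over a tree shows that this is
$4\ell^2$-competitive, with no additive term. We also prove the matching lower
bound from scratch, by streamlining a construction of Bubeck, Coester and
Rabani. The only tool in either proof is H\"older's inequality.
\end{abstract}

\section{Introduction}

An online algorithm that is advised by several predictors has to decide whom
to trust, and the right answer may change as the input unfolds. A demanding
benchmark is therefore the best solution that follows some predictor at each
time and may switch at will. \citet{Anand22} studied such a benchmark for
covering problems. \citet{ACEPS23} studied it for \emph{metrical task systems
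(MTS)}, the model of \citet{BLS92} that includes caching, $k$-server and
convex body chasing. Their main theorem is that the randomized competitive
ratio with $\ell$ predictors is $\Theta(\ell^2)$.

Their proof consists of short reductions to and from \emph{layered graph
traversal} of width $\ell$ \citep{PY91}, or equivalently chasing sets of
$\ell$ points \citep{CL91,FFKRRV98}. The difficulty lies in the bounds for
that problem. The $O(\ell^{13})$ bound of \citet{Ramesh95} stood for almost
thirty years, until \citet{BCR22} achieved $O(\ell^2)$. The matching lower
bound is due to \citet{BCR23}. More recently, \citet{CT26} settled the
deterministic ratio at $\Theta(2^\ell)$.

To our knowledge, the argument of \citet{BCR22} is the only earlier proof of
the $O(\ell^2)$ bound. It passes to a game on an evolving tree and runs mirror
descent in continuous time, with a shifted entropic regularizer and edge
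weights revised according to their depth. The dynamics must be shown to exist,
and deleting a leaf requires their limit as an edge grows to infinity. A
potential that combines a modified Bregman divergence with a weighted depth is
checked against four kinds of steps, and the fractional solution is then
rounded.

We show that none of this is needed. Our algorithm works in discrete time with
explicit probabilities. Its potential is a soft version of the optimal cost so
far, and one inequality covers the growth, branching and deletion caused by a
task.

\subsection{Preliminaries}

\paragraph{Metrical task systems.}
An instance has a metric space $(M,d)$ of \emph{states}, an initial state
$s_0$, and cost functions $c_1,\dots,c_T\colon M\to[0,\infty]$. Having seen
$c_t$, an online algorithm picks $s_t\in M$ and pays
$d(s_{t-1},s_t)+c_t(s_t)$.

\paragraph{Set chasing and $\boldsymbol{k}$-server.}
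In \emph{set chasing}, each $c_t$ is $0$ on a non-empty requested set $W_t$
and $\infty$ elsewhere. In the \emph{$k$-server problem}, the states are the
$k$-point subsets of a metric space, with the minimum-cost matching distance,
and the state at time $t$ must contain a requested point.

\paragraph{Prediction setup.}
We use the \emph{full access} model of \citet{ACEPS23}. Along with $c_t$, the
algorithm receives states $\varphi_{1t},\dots,\varphi_{\ell t}$, one from each
predictor. The benchmark is
\[
\DYN:=\min\Big\{\sum_{t=1}^T \big(d(s_{t-1},s_t)+c_t(s_t)\big)\;:\;
s_t\in\{\varphi_{1t},\dots,\varphi_{\ell t}\}\text{ for all }t\ge1\Big\}.
\]

\paragraph{Competitive ratio.}
A randomized algorithm $A$ is \emph{$\rho$-competitive against $\DYN$} if
there is a constant $c$ with $\E[\cost(A)]\le\rho\cdot\DYN+c$ for every
sequence of tasks and predictions. The sequence does not depend on the random
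choices of $A$.

\subsection{Our results}

Our main contribution is a new proof of the upper bound
\citep[Theorem~1.2]{ACEPS23}. It gives an explicit constant and needs no
additive term.

\begin{theorem}\label{thm:UB}
Given full access to $\ell$ predictors, every MTS has a randomized online
algorithm of expected cost at most $4\ell^2\cdot\DYN$.
\end{theorem}

If the predictors list the points of a requested set, this is a
$4\ell^2$-competitive algorithm for chasing sets of $\ell$ points, so the
bound of \citet{BCR22} for that problem is reproved as well.

The proof takes the tree of optimal partial solutions and evaluates it with
$(\sum_v R_v^{-\ell})^{-1/\ell}$ in place of $\min_v R_v$. Several ingredients
are borrowed. The layered graph is that of \citet{ACEPS23}, and passing to a
tree is due to \citet{FFKRRV98}. Our soft minimum is the parallel law for
nonlinear resistors; electrical networks have been used in online algorithms
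by, e.g., \citet{CDRS93} and \citet{CK19}. Playing the normalized gradient of
a potential is standard in learning from experts \citep{CBL06}. The rule by
which we keep or redraw a choice is the shrinking dartboard of \citet{GVW10}.
Finally, our two factors of $\ell$ have the same origin as those of
\citet{BCR22}: the number of branching nodes on a path, and the logarithm of
the product of their degrees. What we believe to be new is that the recursive
soft minimum alone pays for all movement.

To cover the whole $\Theta(\ell^2)$ statement, we also prove the lower bound
\citep[Theorem~1.3]{ACEPS23}.

\begin{theorem}\label{thm:LB}
For every $\ell$, there are an MTS and a $k$-server problem, both on finite
metric spaces, for which every randomized algorithm with full access to $\ell$
predictors has competitive ratio at least $\ell^2/500$ against $\DYN$.
\end{theorem}

Here we claim only a shorter execution of known ideas. The random race between
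two branches, the removal of the leader, and the induction with an escape
price come from \citet[Section~3]{BCR23}; see \citet[Section~2]{Chr26} for an
overview. We let the steps of the race grow geometrically, which merges the
first two of their three stages. The passage from set chasing to predictors
and to $k$-server follows \citet{ACEPS23}. We do not revisit the other results
of that paper, such as those on limited switching and bandit access.

\subsection{Organization}

Section~\ref{sec:UB} describes the algorithm and proves Theorem~\ref{thm:UB}.
Section~\ref{sec:LB}, which can be read independently, proves
Theorem~\ref{thm:LB}.

\section{Unbounded number of switches}\label{sec:UB}

We maintain a random path in the tree of optimal partial solutions, and charge
the changes of this path to the growth of a soft distance from the root to the
leaves. We may assume $\DYN<\infty$. Fix a parameter $\eta>0$, whose only role
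is to make all lengths positive.

\subsection{The algorithm}

\paragraph{The tree.}
Layer $0$ consists of a root $o$ with state $\varphi(o)=s_0$. Layer $t\ge1$
has a node $v$ with state $\varphi(v)=\varphi_{it}$ for each $i$ such that
$c_t(\varphi_{it})<\infty$. Put $\dist(o):=0$ and, for $u$ in layer $t-1$ and
$v$ in layer $t$,
\begin{align*}
w(u,v)&:=d(\varphi(u),\varphi(v))+c_t(\varphi(v))+\eta2^{-t},\\
\dist(v)&:=\min_u\{\dist(u)+w(u,v)\}.
\end{align*}
The first minimizer $u$ becomes the parent of $v$, and the edge between them
has length $w_v:=w(u,v)>0$. Let $\cT_t$ be the tree formed by layer $t$ and
its ancestors. It is known at time $t$ and has at most $\ell$ leaves. It
arises from $\cT_{t-1}$ by attaching layer $t$ to the old leaves and deleting
the old nodes that have no descendant in layer $t$. The shortest root-to-leaf
path of $\cT_T$ has length at most $\DYN+\eta$.

\paragraph{Soft distances.}
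Consider one of these trees, and let $\ch(u)$ be the set of children of $u$.
Put $S_u:=0$ if $u$ is a leaf, and otherwise
\begin{equation}\label{eq:soft}
S_u:=\Big(\sum_{v\in\ch(u)}R_v^{-\ell}\Big)^{-1/\ell},
\qquad\text{where } R_v:=w_v+S_v .
\end{equation}
Our potential $\Phi_t$ is the value of $S_o$ in $\cT_t$. Since
$S_u\le w_v+S_v$ for every child $v$ of $u$, no root-to-leaf path is shorter
than $S_o$. Thus
\begin{equation}\label{eq:potential}
\Phi_0=0\qquad\text{and}\qquad\Phi_T\le\DYN+\eta .
\end{equation}
A \emph{descent} from a node is the random path from it to a leaf that, on
reaching a non-leaf $u$, continues to $v\in\ch(u)$ with probability
\[
p_v:=R_v^{-\ell-1}/Z_u,\qquad\text{where }
Z_u:=\sum_{x\in\ch(u)}R_x^{-\ell-1}.
\]
These probabilities are proportional to
$\partial S_u/\partial R_v=(S_u/R_v)^{\ell+1}$.

\paragraph{One time step.}
Fix $t\ge1$. From now on, unprimed symbols refer to $\cT:=\cT_{t-1}$ and
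primed ones to $\cT':=\cT_t$. A node of $\cT$ \emph{survives} if it belongs to
$\cT'$. For the other nodes we put $R'_v:=\infty$ and $p'_v:=0$. A surviving
non-leaf $u$ of $\cT$ gains no children, so
\begin{equation}\label{eq:new}
(S'_u)^{-\ell}=\sum_{v\in\ch(u)}(R'_v)^{-\ell}.
\end{equation}
By induction from the leaves of $\cT$, where $S_u=0$, we get $S'_u\ge S_u$ for
surviving $u$ and $R'_v\ge R_v$ for all $v\ne o$. Define the probability of
keeping $v$ as
\[
\kappa_v:=\begin{cases}
1&\text{if $v$ has no sibling in $\cT$},\\
(R_v/R'_v)^{\ell+1}&\text{otherwise.}
\end{cases}
\]
The algorithm starts with the one-node path $\pi_0=(o)$. At time $t$ it
computes $\pi_t:=\Repair(o,\pi_{t-1})$ and serves the task in the state of the
last node of $\pi_t$.

\begin{algorithm2e}[ht]
\caption{$\Repair(u,\pi)$}\label{alg:repair}
\KwIn{a surviving node $u$ and a path $\pi$ from $u$ down to a leaf of $\cT$}
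\If{$u$ is not a leaf of $\cT$}{
  write $\pi=(u,\bar\pi)$ and let $v$ be the first node of $\bar\pi$\;
  with probability $\kappa_v$, \Return $(u,\Repair(v,\bar\pi))$\;
}
discard $\pi$ and \Return a fresh descent from $u$ in $\cT'$\;
}
\end{algorithm2e}

All random choices are independent. Recursive calls reach only surviving
nodes: the only child of a surviving node survives, and a deleted node with a
sibling has $\kappa_v=0$.

\subsection{Upper bound against \texorpdfstring{$\DYN$}{DYN}}

Each of the three lemmas below is proved by induction from the leaves of $\cT$
upwards. The first shows that every $\pi_t$ is distributed as a descent from
$o$ in $\cT_t$.

\begin{lemma}\label{lem:law}
If $u$ survives and $\pi$ is a descent from $u$ in $\cT$, then
$\Repair(u,\pi)$ is distributed as a descent from $u$ in $\cT'$.
\end{lemma}

\begin{proof}
This holds by definition if $u$ is a leaf, and by induction if $u$ has one
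child. Otherwise, the procedure recurses into the child $v$ with probability
\[
p_v\kappa_v=(R'_v)^{-\ell-1}/Z_u=\theta p'_v,
\qquad\text{where }\theta:=Z'_u/Z_u .
\]
Given this event, $\bar\pi$ is a descent from $v$ in $\cT$, so the recursive
call returns a descent from $v$ in $\cT'$. Hence the procedure recurses with
total probability $\theta$, and conditioned on that, its output is a descent
from $u$ in $\cT'$. If it does not recurse, it draws such a descent afresh.
\end{proof}

Let $h_u$ be the number of leaves in the subtree of $u$ minus one, and let
$\gamma_u:=2^{h_u/\ell}$. Since there are at most $\ell$ leaves, we have
$h_u\le\ell-1$ and $1\le\gamma_u\le2$. Let $L_u$ be the expected length of a
descent from $u$. The next lemma holds in each of the trees
$\cT_0,\dots,\cT_T$.

\begin{lemma}\label{lem:length}
Every node $u$ satisfies $L_u\le\gamma_uS_u$, and every child $v$ of $u$
satisfies
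\begin{equation}\label{eq:key}
\gamma_v\,p_v\le\gamma_u\,(S_u/R_v)^{\ell+1}.
\end{equation}
\end{lemma}

\begin{proof}
At a leaf, $L_u=S_u=0$. Let $u$ have $n\ge1$ children. H\"older's inequality
gives $S_u^{-\ell}=\sum_vR_v^{-\ell}\le n^{1/(\ell+1)}Z_u^{\ell/(\ell+1)}$,
that is, $1/Z_u\le n^{1/\ell}S_u^{\ell+1}$. Each sibling of $v$ has a leaf in
its subtree, so $n\le2^{n-1}\le2^{h_u-h_v}$ and
$n^{1/\ell}\le\gamma_u/\gamma_v$. This proves \eqref{eq:key}. By induction,
$w_v+L_v\le\gamma_vR_v$, and therefore
\[
L_u=\sum_vp_v(w_v+L_v)\le\sum_v\gamma_vp_vR_v
\le\gamma_uS_u^{\ell+1}\sum_vR_v^{-\ell}=\gamma_uS_u.\qedhere
\]
\end{proof}

For a surviving node $u$, let $B_u$ be the expected length of the path
discarded during $\Repair(u,\pi)$, recursive calls included, when $\pi$ is a
descent from $u$ in $\cT$. The discarded path counts in full even if the fresh
descent retraces part of it.

\begin{lemma}\label{lem:discard}
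Every surviving node $u$ satisfies
$B_u\le(\ell+1)\,h_u\gamma_u\,(S'_u-S_u)$.
\end{lemma}

\begin{proof}
At a leaf, $B_u=0$. If $u$ has a single child, both sides are the same as for
that child. So let $u$ have at least two children; then $h_v\le h_u-1$ for
each child $v$. Put
\[
J_v:=\int_{R_v}^{R'_v}x^{-\ell-1}\,dx=\frac{R_v^{-\ell}-(R'_v)^{-\ell}}{\ell}.
\]
Given that $\pi$ passes through $v$, the expected discarded length is
$\kappa_vB_v+(1-\kappa_v)(w_v+L_v)$, where the first term is $0$ if $v$ is
deleted. If $v$ survives, then
$\kappa_v(S'_v-S_v)=\kappa_v(R'_v-R_v)\le R_v^{\ell+1}J_v$, because the
integrand is decreasing. So in both cases, by induction,
\[
\kappa_vB_v\le(\ell+1)(h_u-1)\,\gamma_vR_v^{\ell+1}J_v .
\]
For the second term, Lemma~\ref{lem:length} gives $w_v+L_v\le\gamma_vR_v$, and
so
\[
(1-\kappa_v)(w_v+L_v)
\le\gamma_vR_v^{\ell+2}\int_{R_v}^{R'_v}(\ell+1)x^{-\ell-2}\,dx
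\le(\ell+1)\,\gamma_vR_v^{\ell+1}J_v .
\]
We add the two bounds, average over $v$, and apply \eqref{eq:key}:
\[
B_u\le(\ell+1)h_u\sum_v\gamma_vp_vR_v^{\ell+1}J_v
\le(\ell+1)h_u\gamma_u\,S_u^{\ell+1}\sum_vJ_v .
\]
Finally, by \eqref{eq:soft} and \eqref{eq:new},
\[
\sum_vJ_v=\frac{S_u^{-\ell}-(S'_u)^{-\ell}}{\ell}
=\int_{S_u}^{S'_u}x^{-\ell-1}\,dx\le S_u^{-\ell-1}(S'_u-S_u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
At time $t$, the algorithm discards a path of some length $b_t$ and appends a
path of some length $a_t$ that starts at the same node. The last appended edge
includes the service cost, so by the triangle inequality the step costs at
most $a_t+b_t$. As $\sum_t(a_t-b_t)$ is the length of $\pi_T$, the total cost
is at most this length plus $2\sum_tb_t$.

By Lemmas~\ref{lem:law} and~\ref{lem:length}, the expected length of $\pi_T$
is at most $2\Phi_T$. By Lemmas~\ref{lem:law} and~\ref{lem:discard},
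$\E[b_t]\le2(\ell^2-1)(\Phi_t-\Phi_{t-1})$. With \eqref{eq:potential}, the
expected cost is at most
\[
2\Phi_T+4(\ell^2-1)\Phi_T\le(4\ell^2-2)(\DYN+\eta).
\]
Thus any fixed $\eta$ gives a $4\ell^2$-competitive algorithm.

To remove the additive term, we choose $\eta$ online. While the value of
$\DYN$ on the input seen so far is $0$, stay at $s_0$; this is free, since a
solution of cost $0$ never moves. When that value first becomes positive, say
$\delta$, put $\eta:=\delta/(2\ell^2)$, simulate the algorithm from time $1$,
move directly to its current state, and follow it from then on. By the
triangle inequality, we pay no more than the simulated algorithm. Since
$\delta\le\DYN$, we have $(4\ell^2-2)(\DYN+\eta)\le4\ell^2\DYN$.
\end{proof}

\section{Hardness for unbounded number of switches}\label{sec:LB}

We first construct hard instances of set chasing. They lie in the orthant
$Q_\ell:=[0,\infty)^{2^{\ell-1}}$, with distances given by the norm
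$\|x\|=\sum_i|x_i|$, and they start at the origin. An algorithm has
\emph{escape price} $K$ if, on seeing any request, it may pay $K$ and ignore
this request and all later ones. Let $C_\ell:=\big((\ell+10)/11\big)^2$.

\begin{lemma}\label{lem:race}
For every $\ell\ge1$, there is a random finite sequence $\sigma_\ell$ of
non-empty subsets of $Q_\ell$ of size at most $\ell$, with finitely many
possible outcomes, such that:
\begin{enumerate}
\item[(i)] every outcome ends with a single point of norm $1$ and can be
served offline at cost $1$;
\item[(ii)] every deterministic online algorithm with escape price $4C_\ell$
pays at least $C_\ell$ in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=1$, take the single request $\{1\}$. Given $\sigma_\ell$, write
$C:=C_\ell\ge1$ and $K:=4C$. For a large integer $n$, let
\begin{align*}
\lambda_j&:=2(1+1/K)^{j-n}&&(0\le j\le n),\\
\delta_j&:=\lambda_j-\lambda_{j-1}=\lambda_{j-1}/K&&(1\le j\le n).
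\end{align*}

\emph{Construction.}
In $Q_{\ell+1}=Q_\ell\times Q_\ell$ we maintain two \emph{tips} $(x,0)$ and
$(0,y)$. Initially $x=y$ is a fixed vector of norm $\lambda_0/2$, and the
first request consists of the two tips. To \emph{advance} $(x,0)$ by $\delta$,
we draw an independent copy of $\sigma_\ell$, request the images of its sets
under $a\mapsto(x+\delta a,0)$, and make the image of its final point the new
tip. All vectors are non-negative, so the norm of the tip grows by exactly
$\delta$. The other tip is advanced symmetrically.

In round $j=1,\dots,n$, a fair coin selects a tip. We advance it by
$\delta_j$, adding the other tip to every request. The round ends with a
request to the two current tips, and then $\|x\|+\|y\|=\lambda_j$. After round
$n$ we have
\[
\|x\|+\|y\|=2\qquad\text{and}\qquad
\|x\|-\|y\|=X:=\sum_{j=1}^n\varepsilon_j\delta_j,
\]
where the $\varepsilon_j$ are independent uniform signs. The tip of smaller
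norm (the first one in a tie) thus has norm $1-\delta_*$, where
$\delta_*:=|X|/2\le1$. In a final round we advance it by $\delta_*$, without
adding the other tip. This defines $\sigma_{\ell+1}$.

Requests have at most $\ell+1$ points, and the last one is a single point of
norm $1$. An offline solution can stay with the finally chosen tip throughout.
By induction it pays exactly the growth of that tip's norm, which proves (i).

\emph{Charging an escape.}
Fix a deterministic algorithm with escape price $4C_{\ell+1}\ge4C$. We charge
its moves to the rounds in which they occur. If it escapes, we replace the
price by the following charges:
\begin{itemize}
\item $K\delta$ to the current round, if there is one, where $\delta$ is the
advance in that round;
\item $C\delta_j/2$ to each round $j\le n$ that has not yet begun;
\item $C\delta_*$ to the final round, if it has not yet begun.
\end{itemize}
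For an escape in the final round, the total is $K\delta_*\le4C$. For an
earlier one, it is at most $2+C+C\le4C$, because
$K\delta_j=\lambda_{j-1}\le2$ and $\sum_j\delta_j\le2$. So the charges never
exceed the true cost.

\emph{The charge of a round.}
Condition on everything before round $j\le n$. We claim that the expected
charge of this round is at least $C\delta_j/2$. If the algorithm has escaped,
this holds by definition. Otherwise it stands at a tip, and the coin selects
this tip with probability $1/2$. In that case it faces a copy of $\sigma_\ell$
scaled by $\delta_j$. It can leave the copy only by escaping, which is charged
$K\delta_j$, or by moving to the other tip, which costs at least
$\|x\|+\|y\|=\lambda_{j-1}=K\delta_j$. Regard the first such event as an
escape from the copy. Then (ii) for $\sigma_\ell$ gives an expected charge of
at least $C\delta_j$ in this case, and the claim follows.

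Likewise, conditioned on everything before it, the final round has expected
charge at least $C\delta_*$. Starting this round at the dropped tip does not
help, since every requested point is at least as far from that tip as from the
chosen one. Altogether, the expected cost is at least
\begin{equation}\label{eq:race}
\frac C2\big(2-\lambda_0+\E|X|\big).
\end{equation}

\emph{The gain from the race.}
Since $\lambda_j^2-\lambda_{j-1}^2=(2K+1)\delta_j^2$ and $2K+1\le9C$,
\[
\E[X^2]=\sum_j\delta_j^2\ge\frac{4-\lambda_0^2}{9C}.
\]
Expanding the fourth power gives $\E[X^4]\le3\,\E[X^2]^2$, and H\"older's
inequality gives $\E[X^2]\le(\E|X|)^{2/3}\,\E[X^4]^{1/3}$. Hence
$\E|X|\ge\sqrt{\E[X^2]/3}$. As $n\to\infty$ we have $\lambda_0\to0$, so the
resulting lower bound on \eqref{eq:race} tends to
\[
C+\sqrt{C/27}\;>\;C+\tfrac{23}{121}\sqrt C
\;\ge\;\big(\sqrt C+\tfrac1{11}\big)^2=C_{\ell+1}.
\]
A sufficiently large $n$, which depends only on $\ell$, therefore yields (ii).
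\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Let $M\subset Q_\ell$ consist of the origin, the finitely many points that can
occur in $\sigma_\ell$, and one further point. Concatenate $N$ independent
copies of $\sigma_\ell$, each followed by the request $\{0\}$. By
Lemma~\ref{lem:race}, every outcome can be served offline at cost $2N$, while
every deterministic online algorithm pays at least $C_\ell N$ in expectation.
Averaging over the random choices of the algorithm extends this to randomized
algorithms.

For MTS, take this instance and let the $\ell$ predictors list the points of
the current request in a fixed order, with repetitions if necessary. The
predictions reveal nothing new, and $\DYN\le2N$. A $\rho$-competitive
algorithm thus satisfies $C_\ell N\le2\rho N+c$ for all $N$, so
$\rho\ge C_\ell/2$.

For $k$-server, take $k=|M|-1$. A configuration is determined by its one
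uncovered point, the \emph{hole}, and the distance between two configurations
is the distance between their holes. The hole starts at the origin. Choose an
integer $m$ such that $m$ times the least positive distance in $M$ is at least
twice the diameter of $M$. Replace each requested set $W$ by a block of $m$
sweeps, each of which requests every point of the non-empty set
$M\setminus W$. During the block, the holes of the predictors list $W$. Again
$\DYN\le2N$.

Any $k$-server algorithm for this instance yields a set chasing algorithm.
Given $W$, simulate its block and trace the moves of the hole. If the hole
lies in $W$ after some request of the block, serve $W$ at that point.
Otherwise the hole must have moved in each of the $m$ sweeps, and we serve $W$
by a round trip to one of its points, which costs no more than the block did.
Moving directly between the serving points, we pay at most twice the cost of
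the $k$-server algorithm. So if the latter is $\rho$-competitive, then
$C_\ell N\le2(2\rho N+c)$ for all $N$, and
$\rho\ge C_\ell/4\ge\ell^2/484$.
\end{proof}

\end{document}
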